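# An elementary proof of the deviation bound for tree-based censored regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The consistency theory of Lopez, Milhaud and Thérond (2016) for regression trees with Kaplan-Meier weights rests on an exponential bound for the deviations of the weighted criterion. We give a short proof of this bound from first principles. A conservation identity for the weights removes the Kaplan-Meier estimator, a direct count covers all possible leaves, and one moment computation gives the tail. The proof uses no inequality for the Kaplan-Meier process, no concentration inequality and no Vapnik-Chervonenkis theory. It yields a stronger statement, with a single Gaussian term, no remainder, explicit constants, and a threshold that does not involve the number of values of the discrete covariates.

**MSC 2020 subject classifications:** Primary 62N01, 62N02, 62G08; secondary 60E15.

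**Keywords and phrases:** Survival analysis, censoring, regression tree, Kaplan-Meier weights, deviation inequality.

## Introduction

Many quantities of actuarial or medical interest, such as the final cost of a claim, become known only at the end of a duration that may be censored. Lopez, Milhaud and Thérond (2016), LMT from now on, predict such a quantity by running the CART algorithm of Breiman et al. (1984) with Kaplan-Meier weights. Their main result (LMT, Theorem 1) bounds the deviations of the weighted criterion uniformly over the leaves, and their results on estimation and pruning are derived from it. The difficulty is that both the weights and the leaves depend on the whole sample.

The original proof handles the weights with the Dvoretzky-Kiefer-Wolfowitz type inequality of Bitouzé, Laurent and Massart (1999). For the leaves, it combines the concentration inequality of Talagrand (1994), a moment bound of Einmahl and Mason (2005), and entropy bounds for Vapnik-Chervonenkis classes. This second part could also be treated with the inequality of McDiarmid (1989), Dudley's entropy integral and the packing bound of Haussler (1995), but that exchanges one set of imported theorems for another. Among later works, the closest is Goldberg (2019), whose uniform inequalities for Kaplan-Meier weighted means again rely on Bitouzé, Laurent and Massart (1999). Cui and Papanicolaou (2026) bound the Kaplan-Meier estimator at a fixed time by means of counting process martingales.

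In this paper we prove the theorem without any of these results. Beyond conditioning and counting, we need only the inequalities of Jensen, Minkowski and Markov, and the moments of a Gaussian variable.

Several ideas in the proof come from earlier work. The conservation identity for the weights expresses the redistribution to the right of Efron (1967), see also Satten and Datta (2001), and its population version is related to identities of Robins and Rotnitzky (1992). Gill and Johansen (1990) and Strawderman and Baer (2024) view such relations as Volterra equations. Pathwise bounds for the Kaplan-Meier estimator are classically obtained through the cumulative hazard and an integration by parts, see Pathak et al. (2026) for a recent instance. We work instead with the weights themselves, whose accumulated errors evolve by convex combinations.

The moment computation is classical symmetrization (van der Vaart and Wellner (1996), Section 2.3) followed by chaining in $L^p$ (Pisier (1983)). The idea of letting $p$ grow in place of using a concentration inequality is developed in Dirksen (2015). The order of our covering bound for boxes is known from Haussler (1995), and Gnewuch (2008) gives explicit covers for Lebesgue measure. Our construction trims the sample one face at a time, which recalls the rectangle argument of Blumer et al. (1989) and the peeling of Friedman and Fisher (1999). What we contribute is the short proofs of Lemmas 1 and 3, which we have not seen in this form, and the resulting route to the theorem.

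Section 1 fixes the framework. Section 2 states the bound, derives it from two lemmas, and recovers the theorem of LMT. The appendices contain the complete proofs of the lemmas.

## 1. Observations and general framework

This section recalls the model of LMT (Section 1.1), their weights (Section 1.2), and the one property of their trees that we need (Section 1.3).

### 1.1. Censored observations

Let $M$ be a response vector, $T\ge 0$ a duration and $C\geq 0$ a censoring time, where $T$ and $C$ have continuous distribution functions. The covariate $\mathbf X\in\mathcal X\subset\mathbb R^{d+k}$ has $d$ continuous components and $k$ discrete ones, each of the latter taking at most $m$ values. We observe $n$ independent copies $O_i=(N_i,Y_i,\delta_i,\mathbf X_i)$ of $O=(N,Y,\delta,\mathbf X)$, where
$$Y=\min(T,C),\qquad \delta=\mathbf 1_{T\le C},\qquad N=\delta M .$$
We write $P\psi=E[\psi(O)]$ and $P_n\psi=n^{-1}\sum_i\psi(O_i)$. The standing identifiability condition of LMT is the following.

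**Assumption 1.** *The variable $C$ is independent of $(M,T)$, and $\mathbb P(T\le C\mid M,T,\mathbf X)=\mathbb P(T\le C\mid T)$.*

Throughout, $\tau\geq 0$ is a fixed time such that
$$h:=\mathbb P(Y>\tau)>0 .$$

### 1.2. Kaplan-Meier weights

Let $G$ be the distribution function of $C$. Put $W(t)=1/(1-G(t-))$ for $t\le\tau$ and $W(t)=0$ for $t>\tau$, so that $0\le W\le 1/h$. Assumption 1 gives $E[\delta\mid M,T,\mathbf X]=1-G(T-)$. Hence, for bounded measurable $\psi$,
$$E[\delta W(Y)\psi(N,Y,\mathbf X)]=E[\psi(M,T,\mathbf X)\mathbf 1_{T\le\tau}].\tag{1.1}$$

The Kaplan-Meier estimator of $G$ is
$$\hat G(t)=1-\prod_{Y_i\le t}\left(1-\frac{1-\delta_i}{\sum_{j=1}^n\mathbf 1_{Y_j\ge Y_i}}\right).$$
(The display in Section 1.3 of LMT has $\delta_i$ in place of $1-\delta_i$. This is a misprint, since that formula estimates the law of $T$.) The law $F$ of $(M,T,\mathbf X)$ is estimated by the measure $\hat F$ given by
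$$\int\psi\,d\hat F=\frac1n\sum_{i=1}^n\delta_i\hat W_i\,\psi(N_i,Y_i,\mathbf X_i),\qquad \hat W_i=\frac1{1-\hat G(Y_i-)} .$$

### 1.3. Leaves of the tree

Let $q=1+d+k$. A *box* is a product of $q$ intervals of $\mathbb R$. The intervals may be of any type, including single points and unbounded intervals. Each split of the algorithm in Section 2.1 of LMT compares one coordinate of $(t,\mathbf x)$ with a threshold. Every leaf $\mathcal T_l$ is therefore the intersection of $\mathbb R^+\times\mathcal X$ with a box.

## 2. Deviations of the weighted criterion

We prove a bound that holds for all boxes at once (Section 2.1), then apply it to the leaves (Section 2.2). The argument has three steps:

1. The deviation is at most a constant times the supremum of an ordinary empirical process (Lemma 1).
2. The moments of this supremum are bounded (Lemma 2), using a count of the boxes (Lemma 3).
3. Markov's inequality gives the tail and the threshold together.

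### 2.1. A bound over all boxes

Let $\phi(z,\pi)$ be a loss function, with $\pi\in\Gamma\subset\mathbb R$, and let
$$\Phi=\left\{z\mapsto\frac{\phi(z,\pi)-\phi(z,\pi')}{\pi-\pi'}\;:\;\pi,\pi'\in\Gamma,\ \pi\ne\pi'\right\}.$$
The next two conditions are Assumptions 2 and 3 of LMT, with the constants renamed.

**Assumption 2.** *For some $0<L<\infty$, every $f\in\Phi$ satisfies $|f|\le L$.*

**Assumption 3.** *There are $A\ge1$ and $w>0$ such that, for every probability measure $\mathbb Q$ and every $0<\varepsilon\le1$, the class $\Phi$ is covered by at most $A\varepsilon^{-w}$ balls of radius $\varepsilon L$ in $L^2(\mathbb Q)$.*

Define
$$S_n=\sup_{f\in\Phi}\ \sup_{B\text{ box}}\left|\int f(z)\mathbf 1_B(t,\mathbf x)\mathbf 1_{t\le\tau}\,d(\hat F-F)(z,t,\mathbf x)\right| .$$

**Theorem 1.** *Let Assumptions 1 to 3 hold, and set*
$$\kappa=710\,L/h^2,\qquad v=8(1+d+k)+w+\log_2(3A).$$
*Then, for all $n\ge1$ and all $x\ge2\kappa\sqrt{v/n}$,*
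$$\mathbb P(S_n>x)\le\exp(-nx^2/\kappa^2).\tag{2.1}$$

*Proof.* Let $\mathcal G$ consist of the following functions of $O$, all bounded by 1 in absolute value:
$$1,\qquad h\delta W(Y),\qquad h\delta W(Y)f(N)/L\quad(f\in\Phi).$$
With $\mathbf 1_B$ evaluated at $(Y,\mathbf X)$, put
$$Z_n=\sup_{g\in\mathcal G}\ \sup_{B\text{ box}}|(P_n-P)(g\mathbf 1_B)|.\tag{2.2}$$
By dominated convergence, $S_n$ and $Z_n$ are unchanged if we keep only boxes with rational endpoints and take $\pi,\pi'$ in a countable dense subset of $\Gamma$. Both are therefore measurable.

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Lemma 1 gives $S_n\le9Lh^{-2}Z_n$, and Lemma 2 gives $\|Z_n\|_p\le29\sqrt{p/n}$ for $p\ge4v$. Take $p=nx^2/\kappa^2$, which is at least $4v$. Then $\|S_n\|_p\le261x/710\le x/e$, so that
$$\mathbb P(S_n>x)\le(\|S_n\|_p/x)^p\le e^{-p}.\qquad\square$$

### 2.2. From boxes to the regression tree

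For a leaf $\mathcal T_l$, the empirical and limiting criteria are
$$M_{n,l}(\gamma)=\int\phi(z,\gamma)\mathbf 1_{\mathcal T_l}\,d\hat F,\qquad M_l(\gamma)=\int\phi(z,\gamma)\mathbf 1_{\mathcal T_l}\,dF .$$
Let $\gamma_l\in\Gamma$ minimize $M_l$. For $\gamma\ne\gamma_l$, set
$$\Delta_l(\gamma,\gamma_l)=\frac{\{M_{n,l}(\gamma)-M_{n,l}(\gamma_l)\}-\{M_l(\gamma)-M_l(\gamma_l)\}}{|\gamma-\gamma_l|}.$$

**Corollary 1** (LMT, Theorem 1). *Let Assumptions 1 to 3 hold, let $\mathfrak T_\tau\subset[0,\tau]\times\mathcal X$, and let $kd\log m>0$. There are positive constants $\mathcal C_1,\dots,\mathcal C_5$, independent of $n$ and of $(k,d,m)$, such that for $x\ge\mathcal C_5[kd\log m]^{1/2}n^{-1/2}$,*
$$\mathbb P\Big(\sup_{l:\mathcal T_l\subset\mathfrak T_\tau}\ \sup_{\gamma\in\Gamma\setminus\{\gamma_l\}}|\Delta_l(\gamma,\gamma_l)|>x\Big)\le2\{e^{-\mathcal C_1nx^2}+e^{-\mathcal C_2nx}\}+2.5\,e^{-\mathcal C_3nx^2+\mathcal C_4x}+u_n,\tag{2.3}$$
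*where $u_n=O(e^{-n})$. One may take $u_n=0$.*

*Proof.* Up to sign, $\Delta_l(\gamma,\gamma_l)$ equals $\int f\mathbf 1_{\mathcal T_l}\,d(\hat F-F)$, where $f\in\Phi$ is the quotient associated with $(\gamma,\gamma_l)$. By Section 1.3, the supremum in (2.3) is thus at most $S_n$, however the leaves depend on the data.

Since $k,d\ge1$ and $m\ge2$, we have $1+d+k\le3kd$ and $2\log m\ge1$. Hence $v\le2v_0\,kd\log m$, where $v_0=24+w+\log_2(3A)$. Theorem 1 now gives (2.3) with $\mathcal C_1=\kappa^{-2}$, $\mathcal C_5=2\kappa\sqrt{2v_0}$, $u_n=0$, and any positive $\mathcal C_2,\mathcal C_3,\mathcal C_4$. $\square$

**Remark 2.1.** The condition $kd\log m>0$ is implicit in LMT, whose Lemma 2 bounds a positive expectation by a multiple of $[kd\log m]^{1/2}$. Theorem 1 does not need it. For any $d,k\geq 0$, it implies
$$\mathbb P(S_n>x)\le2\exp\{-nx^2/(6v\kappa^2)\}\qquad\text{for all }x>0,$$
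because the right-hand side exceeds 1 when $x<2\kappa\sqrt{v/n}$. So (2.3) also holds when its threshold vanishes, with $\mathcal C_1$ then depending on $d+k$.

**Remark 2.2.** When the threshold vanishes, (2.3) cannot hold with a right-hand side free of the dimension. Take $k=0$, and let $T$, $C$ and $\mathbf X$ be independent and uniform on $[0,2]$, $[3,4]$ and $[0,1]^d$ respectively. Let $\tau=1$. On $\{T\le1\}$ let $M$ be 1 or 3 according to an independent fair coin, and otherwise let $M=100$. Use the quadratic loss, with both arguments restricted to $\Gamma=[0,100]$. Break ties between splits in favor of the time coordinate, then of the smallest threshold.

Let $n\to\infty$, with $d$ growing fast enough that, with probability tending to one, every ordering of the sample is realized by some covariate. With probability tending to one, the first split is at the largest $T_i\le1$, and the split of its left child separates $M_i=1$ from $M_i=3$. The leaf of the latter observations lies in $[0,1]\times\mathcal X$, has $\gamma_l=2$, and contains a fraction $1/4+o_P(1)$ of the sample. Thus $\lim_{\gamma\to2}|\Delta_l(\gamma,2)|=1/2+o_P(1)$. At $x=1/4$, the left-hand side of (2.3) tends to 1, whereas a dimension-free right-hand side tends to 0. Fair binary covariates give the same conclusion for $d=0$.

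## Conclusion

The deviation bound for Kaplan-Meier weighted trees follows from two deterministic lemmas and one moment computation. The remainder $u_n$ disappears because $\hat F$ has mass at most one, so samples with too few individuals at risk need no separate probability estimate. The threshold is of order $[(1+d+k)/n]^{1/2}$ because the faces of a box together remove at most $n$ points. We have not tried to optimize the numerical constants or the power of $h$.

## Appendix A: Main lemmas

Both lemmas concern the variable $Z_n$ defined in (2.2).

**Lemma 1.** *Under Assumptions 1 and 2, $S_n\le9Lh^{-2}Z_n$ almost surely.*

*Proof.* Almost surely there are no ties, and we relabel the sample so that $Y_1<\dots<Y_n$. Let $r_i=n-i+1$ be the number at risk at time $Y_i$.

*The estimated weights conserve mass.* We have $\hat W_1=1$. Checking the cases $\delta_i=0$ and $\delta_i=1$ shows that $r_{i+1}\hat W_{i+1}=(r_i-\delta_i)\hat W_i$ for $i<n$. Summing these relations gives
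$$r_i\hat W_i+\sum_{j<i}\delta_j\hat W_j=n,\qquad1\le i\le n.\tag{A.1}$$
The case $i=n$ shows that $\hat F$ has mass at most 1, so $S_n\le2L$. This proves the lemma when $Z_n>h/2$.

Assume from now on that $Z_n\le h/2$, and consider only indices $i$ with $Y_i\le\tau$. For these,
$$r_i\ge nP_n\mathbf 1_{Y>\tau}\ge n(h-Z_n)\ge nh/2 .$$

*The true weights nearly conserve mass.* For $t\le\tau$, the independence of $T$ and $C$ together with (1.1) gives
$$W(t)\,P\mathbf 1_{Y\ge t}+P\big(\delta W(Y)\mathbf 1_{Y<t}\big)=\mathbb P(T\ge t)+\mathbb P(T<t)=1 .$$
Replacing $P$ by $P_n$ changes each term on the left by at most $Z_n/h$, simultaneously for all $t\le\tau$. Make this replacement, take $t=Y_i$, multiply by $n$ and subtract (A.1). With
$$D_i=W(Y_i)-\hat W_i,\qquad J_i=\sum_{j<i}\delta_jD_j,\qquad R_i=r_iD_i+J_i,$$
we obtain $|R_i|\le\rho$, where $\rho=2nZ_n/h$.

*The errors do not accumulate.* We have $J_1=0$ and
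$$J_{i+1}=J_i+\delta_iD_i=\Big(1-\frac{\delta_i}{r_i}\Big)J_i+\frac{\delta_i}{r_i}R_i .$$
This is a convex combination, so $|J_i|\le\rho$ by induction. Therefore
$$|D_i|=\frac{|R_i-J_i|}{r_i}\le\frac{2\rho}{nh/2}=\frac{8Z_n}{h^2}.$$
Finally, (1.1) gives, for every $f\in\Phi$ and every box $B$,
$$\left|\int f\mathbf 1_B\mathbf 1_{t\le\tau}\,d(\hat F-F)\right|\le\frac Ln\sum_{i:Y_i\le\tau}|D_i|+\big|(P_n-P)\big(\delta W(Y)f(N)\mathbf 1_B\big)\big|\le\frac{8LZ_n}{h^2}+\frac{LZ_n}h .$$
Since $h\le1$, the lemma follows. $\square$

**Lemma 2.** *Under Assumptions 2 and 3, $\|Z_n\|_p\le29\sqrt{p/n}$ for every real $p\ge4v$.*

*Proof.* *Symmetrization.* Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. For $u\in\mathbb R^n$ write
$$\xi(u)=\frac1n\sum_i\sigma_iu_i,\qquad|u|_n=\Big(\frac1n\sum_iu_i^2\Big)^{1/2}.$$
Let $U\subset[-1,1]^n$ be the set of vectors $((g\mathbf 1_B)(O_i))_{i\le n}$, with $g\in\mathcal G$ and $B$ a box. If $P_n'$ is the empirical measure of an independent copy $(O_i')$ of the sample, then
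$$\|Z_n\|_p\le\Big\|\sup_{g,B}|(P_n-P_n')(g\mathbf 1_B)|\Big\|_p\le2\Big\|\sup_{u\in U}|\xi(u)|\Big\|_p .\tag{A.2}$$
The first inequality is Jensen's. For the second, exchange $O_i$ and $O_i'$ whenever $\sigma_i=-1$, which preserves the joint law, and apply Minkowski's inequality. We now fix the data, so that only the signs are random.

*Approximation.* Let $j\ge1$, and identify functions with their vectors of values on the sample. Apply Assumption 3 to the empirical law of the $N_i$. Since $0\le h\delta W\le1$, there are at most $A2^{jw}+2\le3A2^{jw}$ vectors $g'$ such that every $g\in\mathcal G$ satisfies $|g-g'|_n\le2^{-j}$ for one of them.

By Lemma 3 with $s=4^j$, there are at most $[e(4^j+1)]^{2q}\le2^{8qj}$ sets $I\subset\{1,\dots,n\}$ such that every box $B$ satisfies $|\mathbf 1_B-\mathbf 1_I|_n\le2^{-j}$ for one of them. Since $|g|\le1$,
$$|g\mathbf 1_B-g'\mathbf 1_I|_n\le|g(\mathbf 1_B-\mathbf 1_I)|_n+|(g-g')\mathbf 1_I|_n\le2^{1-j}.$$
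The products $g'\mathbf 1_I$ thus form a set $U_j$ of at most $2^{jv}$ vectors, and every $u\in U$ is within $2^{1-j}$ of some $u^{(j)}\in U_j$. The same holds for $j=0$ with $U_0=\{0\}$.

*Chaining.* Since $u^{(j)}\to u$, we have $\xi(u)=\sum_{j\ge1}\xi(u^{(j)}-u^{(j-1)})$. As $u$ ranges over $U$, the $j$-th increment ranges over a set $V_j$ of at most $2^{2jv}$ vectors, each of norm at most $6\cdot2^{-j}$. Bound the maximum of the $p$-th powers by their sum, then use Proposition C1 and $p\ge4v$:
$$\Big\|\max_{y\in V_j}|\xi(y)|\Big\|_p\le2^{2jv/p}\cdot6\cdot2^{-j}\sqrt{p/n}\le6\cdot2^{-j/2}\sqrt{p/n}.$$
Summing over $j\ge1$ gives $\|\sup_{u\in U}|\xi(u)|\|_p\le6(1+\sqrt2)\sqrt{p/n}$. This bound does not depend on the data, so it also holds unconditionally. The lemma follows from (A.2), since $12(1+\sqrt2)<29$. $\square$

## Appendix B: Covering the boxes

**Lemma 3.** *Let $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_n\in\mathbb R^q$, and let $s\ge1$ be an integer. There is a family of at most $[e(s+1)]^{2q}$ subsets of $\{1,\dots,n\}$ such that, for every box $B$, the set $\{i:\tilde{\mathbf x}_i\in B\}$ differs from some member of the family in fewer than $n/s$ elements.*

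*Proof.* Put $r=2q$ and $b=\lceil n/(rs)\rceil$. We identify each point with its index. Fix $r$ orderings of the points, one increasing and one decreasing in each coordinate, with ties broken by index. A box is defined by $r$ one-sided constraints, some possibly vacuous. The points that violate the $j$-th constraint form an initial segment of the $j$-th ordering.

Given $B$, start with all $n$ points and proceed as follows for $j=1,\dots,r$. If $c_j$ of the remaining points violate the $j$-th constraint, put $a_j=\lfloor c_j/b\rfloor$ and delete the first $a_jb$ remaining points in the $j$-th ordering. Let $I$ be the set left at the end.

Only points outside $B$ are deleted, and at most $b-1$ violators of each constraint survive. So $I$ consists of the points of $B$ and at most $r(b-1)<n/s$ others.

The integers $a_1,\dots,a_r\geq 0$ determine $I$ without further reference to $B$. No point is deleted twice, so $a_1+\dots+a_r\le n/b\le rs$. The number of possible sets $I$ is therefore at most
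$$\binom{rs+r}{r}\le\frac{r^r(s+1)^r}{r!}\le[e(s+1)]^r.\qquad\square$$

## Appendix C: Moment inequality

We include the standard proof of Khintchine's inequality, in the notation of Lemma 2.

**Proposition C1.** *For $u\in\mathbb R^n$ and $p\ge2$, we have $\|\xi(u)\|_p\le|u|_n\sqrt{p/n}$.*

*Proof.* Let $\ell=\lceil p/2\rceil\le p$, and expand $E[\xi(u)^{2\ell}]$. Only monomials with all exponents even contribute, and their expectations do not decrease when the signs are replaced by independent standard Gaussian variables. Hence
$$E[\xi(u)^{2\ell}]\le1\cdot3\cdots(2\ell-1)\,\big(|u|_n^2/n\big)^\ell\le\big(\ell|u|_n^2/n\big)^\ell,$$
where the last step holds because $1,3,\dots,2\ell-1$ have arithmetic mean $\ell$. We conclude with $\|\xi(u)\|_p\le\|\xi(u)\|_{2\ell}$. $\square$
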